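\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\I}{\mathbb I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\conf}{conf}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}
\title{Which Miscalibrated Scores Can a\\Multi-class Plug-in Algorithm Correct?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plug-in algorithms for multi-class non-decomposable metrics tune a gain matrix on top of a vector of $n$ class scores. They are known to be consistent when the scores converge to the true class probabilities $\eta$. With two classes much less is needed, because a threshold absorbs every monotone distortion. We determine what is needed with more classes, when $\eta(X)$ has a positive density. For $n\ge4$, a score gives consistency for all recall-based metrics if and only if, up to an invertible linear map and a positive factor, it equals $(\eta_1^\tau,\dots,\eta_n^\tau)$ or the vector of log-odds with a constant appended. For $n=3$ there are further solutions, which are parametrized by plane cubic curves, elliptic curves included. No regularity of the score is assumed. It follows that for $n\ge3$ and any one of the AM, G-mean, H-mean, Q-mean and min-max metrics, a distorted probability vector is correctable for all distributions exactly when the distortion is a change of temperature followed by an invertible linear map. For the macro F-measure, only the linear map is correctable. Probabilities learned with the focal loss are correctable for none of these metrics. Finally, we give a one-pass algorithm that recovers $\eta$ from any of the scores in our classification, with polynomial sample complexity at each fixed positive temperature.
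\end{abstract}

\section{Introduction}
A common way to optimize a multi-class metric such as the G-mean or the macro F-measure is to train a scoring model and then adjust its decision rule on held-out data. Ramaswamy, Narasimhan and Agarwal \cite{RNA} analysed a general form of this method, which searches over all gain matrices applied to the scores. They proved it consistent when the scores converge to the true class probabilities. Trained scores often have systematic errors, however. They may be overconfident, fitted to smoothed or noisy labels, or learned with a loss that is not proper. In binary classification these errors are harmless as long as the instances are ranked correctly. One might expect the $n^2$ entries of a gain matrix to give similar protection with $n$ classes.

In this paper we ask exactly which errors the search can correct. Section \ref{sec:char} answers this for a fixed distribution and the family of all recall-based metrics. The infinite-dimensional freedom of the binary case disappears. With four or more classes, the only nonlinear freedom is one temperature parameter. Three classes are exceptional: there are additional solutions built from the group law of a cubic curve. The score is only assumed to be measurable, and need not be a function of the class probabilities.

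We then fix a single metric and ask which distortions are harmless for all distributions. The answer depends on the metric, as Table \ref{tab} shows. Lastly, the search over gain matrices is expensive, while the efficient BayesCG algorithm of \cite{RNA} is thrown off even by a wrong temperature. We give a preprocessing step that makes BayesCG consistent for every score in our classification.

\begin{table}[h]\centering\small
\caption{Is the distortion corrected by tuning a gain matrix? See Section \ref{sec:single}.}\label{tab}
\begin{tabular}{lccc}\hline
Distortion & $n=2$ & G-mean etc., $n\ge3$ & Macro $F_1$, $n\ge3$\\\hline
Prior shift, invertible label noise, label smoothing & yes & yes & yes\\
Temperature, generalized cross-entropy & yes & yes & no\\
Temperature, then label smoothing & yes & yes & no\\
Label smoothing, then temperature & yes & no & no\\
Focal loss & yes & no & no\\\hline
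\end{tabular}\end{table}

\subsection{Related Work}
The plug-in guarantees of \cite{RNA,JMLR} are sufficient conditions stated in terms of the error in estimating $\eta$. For two classes, a good ranking is known to suffice \cite{NA}. Particular multi-class distortions have known corrections. These include prior shift \cite{Saerens,Menon} and label noise \cite{Patrini}, the latter also for non-decomposable metrics \cite{ZA}. The focal loss can be undone by a nonlinear map \cite{Focal}. We know of no earlier classification of the distortions that a gain matrix can undo.

The closest characterizations concern temperature scaling \cite{Guo}. Mattei and Loureiro \cite{ML} show that it is the only linear recalibration that preserves the predicted class; see also \cite{Kirscher}. They assume a parametric form and preserve one decision rule. We assume no form, and ask that a family of decision rules remain representable.

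Our geometric arguments come from web geometry \cite{BB}. That hexagonal webs of lines correspond to cubic curves is the theorem of Graf and Sauer \cite{GS}. We prove the version we need by the classical grid argument, in the form used by Green and Tao \cite{GT}. The functional equation (\ref{eq:fe}) is also classical \cite{Aczel}. The main work here is to derive a continuous web from statistical consistency alone, and to carry the classification through to specific metrics. Our algorithm is an instance of defensive forecasting \cite{VTS} combined with pairwise coupling \cite{WLW}. The idea that calibration against a weak class can force accuracy appears in \cite{GH}.

\medskip\noindent\textbf{Organization.} Section \ref{sec:prelim} sets up the problem. Section \ref{sec:char} characterizes the scores that work for all recall-based metrics, Section \ref{sec:single} treats individual metrics, and Section \ref{sec:alg} gives the algorithm. Deferred proofs are in the Appendix.

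\section{Preliminaries and Background}\label{sec:prelim}
\textbf{Notations.} We write $\Delta_n$ for the probability simplex, $\Delta_n^\circ$ for its relative interior, $\I(\cdot)$ for an indicator, and $g_y$ for column $y$ of a matrix $G$. For $p\in\Delta_n^\circ$, let $p^\tau=(p_1^\tau,\dots,p_n^\tau)$ and $u_{jk}(p)=\log(p_j/p_k)$. For $r\in(0,\infty]$, let
\[
\Omega_r=\{p\in\Delta_n^\circ:\ |u_{jk}(p)|<r\text{ for all }j,k\}.
\]
Thus $\Omega_\infty=\Delta_n^\circ$. The set $\Omega_r$ is convex in logarithmic coordinates. The terms ``a.e.'' and ``in measure'' refer to Lebesgue measure on it.

\medskip\noindent\textbf{Problem Setup.} Let $(X,Y)\sim D$ with $Y\in[n]$, $\eta_y(x)=\P(Y=y\mid X=x)$ and $\pi_y=\P(Y=y)$. A randomized classifier $h$ has confusion matrix $\conf(h)_{ij}=\E[\eta_i(X)h_j(X)]$ and performance $\cP_D[h]=\psi(\conf(h))$. The supremum of $\cP_D$ is $\cP_D^*$, and the regret of $h$ is $\cP^*_D-\cP_D[h]$.

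A metric is \emph{recall-based} if $\psi(C)=\phi(C_{11}/\pi_1,\dots,C_{nn}/\pi_n)$, where $\pi_y$ is the sum of row $y$ and $\phi$ is continuous and nondecreasing on $[0,1]^n$. The AM, G-mean, H-mean, Q-mean and min-max metrics of \cite{RNA} are of this type. The macro $F_1$-measure is $\frac1n\sum_yF_y$, where $F_y=2C_{yy}/(\pi_y+\tilde\pi_y)$ and $\tilde\pi_y$ is the sum of column $y$.

\medskip\noindent\textbf{Assumption A($r$).} The law of $\eta(X)$ is carried by $\Omega_r$ and has a density that is positive a.e.\ on $\Omega_r$.

\medskip\noindent\textbf{Plug-in Classifiers.} A \emph{score} is a measurable map $s$ from instances to $\R^n$. For $G\in\R^{n\times n}$, the classifier $h_{G,s}$ predicts $\argmax_yg_y^\top s(x)$, with ties going to the larger index. These classifiers form the class $\cH_s$. The brute-force algorithm \cite[Algorithm 2]{RNA} returns the member of $\cH_s$ that performs best on a held-out sample. Define
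\[
\gap^\psi_D(s)=\cP_D^*-\sup_{h\in\cH_s}\cP_D[h].
\]

\begin{prop}[\textbf{Limiting Regret of the Brute-force Algorithm}]\label{prop:limit}
Let all $\pi_y>0$, and let $\psi$ be continuous on matrices with positive row sums. Run the brute-force algorithm on a score $\hat s$ that is independent of the held-out sample. Suppose that either $\hat s=s$, or $\hat s(X)\to s(X)$ in probability and $\P(\gamma^\top s(X)=0)=0$ for all $\gamma\ne0$. Then, as the held-out sample grows, the regret converges in probability to $\gap_D^\psi(s)$.
\end{prop}

Consistency is therefore equivalent to a zero gap. We call $s$ \emph{complete} for $D$ if the gap is zero for every recall-based metric. For nonzero $w\ge0$, let $h_w$ be the class-weighted rule $\argmax_yw_y\eta_y$. For a deterministic classifier $h$, we write $h_m\to h$ if the probability that $h_m$ and $h$ predict differently tends to zero.

\begin{lem}[\textbf{Reduction to Class-weighted Rules}]\label{lem:weights}
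(a) Suppose $g_y^\top\eta(X)$ has a unique maximizer $y$ almost surely. If $\langle G,\conf(h_m)\rangle$ tends to its supremum over classifiers, then $h_m\to h_{G,\eta}$.

(b) Under Assumption A($r$), $s$ is complete if and only if every $h_w$ with $w>0$ is a limit of classifiers in $\cH_s$.
\end{lem}

Two scores are \emph{equivalent}, written $s\simeq s'$, if $s(X)=\lambda(X)As'(X)$ almost surely, for an invertible matrix $A$ and a positive function $\lambda$. Equivalent scores give the same plug-in classifiers. We use the same notation for maps on $\Omega_r$. For $n=2$, the score $(f(\eta_1),1)$ is complete for every strictly monotone $f$. From now on, $n\ge3$.

\section{Characterization of Complete Scores}\label{sec:char}
We first describe the two families that will appear.

\medskip\noindent\textbf{Power Scores.} Let $P_\tau(p)=p^\tau$ for $\tau\ne0$, and let $P_0(p)=(u_{1n}(p),\dots,u_{n-1,n}(p),1)$.

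\medskip\noindent\textbf{Chord Scores ($n=3$).} Let $Q$ be a real projective cubic of one of two types.
\begin{itemize}
\item $Q$ is irreducible. Its nonsingular real points form an abelian Lie group $\Gamma$, in which collinear triples sum to zero. This group is $\R$ or $\R/\mathbb Z$, possibly times $\mathbb Z/2$ \cite[Section 2 and Theorem 2.5]{GT}. Put $\iota(z)=-z$.
\item $Q$ is the union of the line at infinity and an affine conic $\Gamma$. The conic is the circle under addition of angles, the parabola $(t,t^2)$ under addition of $t$, or the hyperbola $(t,1/t)$ under multiplication of $t$. The direction of the chord through $z$ and $z'$ depends only on $z+z'$. Let $\iota(z+z')$ be this point at infinity.
\end{itemize}
In both cases $\iota$ is an injective immersion, and the line through distinct $z,z'\in\Gamma$ meets $Q$ a third time at $\iota(z+z')$. Take $\theta_1,\theta_2\in\Gamma$ and a nonconstant continuous homomorphism $\omega:\R\to\Gamma$. Suppose that the three arcs
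\[
z_{12}(c)=\theta_1+\omega(c),\qquad z_{23}(c)=\theta_2+\omega(c),\qquad z_{13}(c)=\iota(\theta_1+\theta_2+\omega(c)),\qquad |c|<r,
\]
are injective and pairwise disjoint. Lift them continuously to unit vectors $\hat z_{jk}(c)\in\R^3$. The associated \emph{chord score} on $\Omega_r$ is the cross product
\[
T(p)=\hat z_{12}(u_{12}(p))\times\hat z_{23}(u_{23}(p)).
\]
We also allow the three classes to be permuted.

\begin{thm}[\textbf{Characterization of Complete Scores}]\label{thm:main}
Let $D$ satisfy Assumption A($r$), and let $s$ be any score.
\begin{enumerate}
\item[(a)] For $n\ge4$, $s$ is complete if and only if $s\simeq P_\tau(\eta)$ for some $\tau\in\R$.
\item[(b)] For $n=3$, $s$ is complete if and only if $s\simeq T(\eta)$, where $T$ is a power score or a chord score.
\item[(c)] No chord score is equivalent to a power score. If $r<\infty$, every cubic $Q$ of the two types gives chord scores. If $r=\infty$, the chord scores are, up to equivalence and permutation of the classes, exactly
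\[
E_{\tau,\kappa}(p)=\big(q_1,\ q_2-\kappa q_1q_3/q_2,\ q_3\big),\qquad q=p^\tau,\quad\tau\ne0,\quad\kappa>0.
\]
\end{enumerate}
\end{thm}

The proof uses three lemmas. Regard a pair $e=jk$ of distinct classes as an edge of the complete graph on $[n]$. For $|c|<r$, the \emph{wall} $(e,c)$ is the set $\{p\in\Omega_r:u_e(p)=c\}$. Given $T:\Omega_r\to\R^n$, call a set $B$ \emph{$T$-linear} if $\I(\gamma_m^\top T>0)\to\I_B$ in measure for some sequence of vectors $\gamma_m$. A limit in measure of $T$-linear sets is $T$-linear.

\begin{lem}[\textbf{Automatic Regularity}]\label{lem:reg}
Let $T:\Omega_r\to\R^n$ be measurable, and suppose $\{u_{jk}>c\}$ is $T$-linear for all $j<k$ and $|c|<r$. Then $T\ne0$ a.e., and $T/\|T\|_2$ agrees a.e.\ with a continuous map $T^*$. Moreover:
\begin{enumerate}
\item[(i)] For each wall $(e,c)$ there is a unique unit vector $\gamma_e(c)$ with $(u_e-c)\,\gamma_e(c)^\top T\ge0$ a.e. It is continuous in $c$, and
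\begin{equation}\label{eq:sign}
\sign\big(\gamma_e(c)^\top T^*(p)\big)=\sign(u_e(p)-c)\quad\text{for all }p\in\Omega_r.
\end{equation}
\item[(ii)] For each $p$ and each spanning tree, the vectors $\gamma_e(u_e(p))$, with $e$ in the tree, form a basis of $T^*(p)^\perp$. If $\gamma\ne0$ and $\gamma^\top T^*$ does not change sign near $p$, then $\gamma^\top T^*(p)\ne0$.
\item[(iii)] For distinct $j,k,l$ and $|a|,|b|,|a+b|<r$, the vectors $\gamma_{jk}(a),\gamma_{kl}(b),\gamma_{jl}(a+b)$ are linearly dependent.
\end{enumerate}
\end{lem}

\begin{lem}[\textbf{Classification of the Regular Solutions}]\label{lem:class}
In Lemma \ref{lem:reg}, $T^*$ is equivalent to a power score, or else $n=3$ and $T^*$ is equivalent to a chord score.
\end{lem}

\begin{lem}[\textbf{Properties of Chord Scores}]\label{lem:chord}
If $T$ is a chord score on $\Omega_r$ and $D$ satisfies Assumption A($r$), then $T(\eta)$ is complete. The assertions of Theorem \ref{thm:main}(c) hold.
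\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $\tau\ne0$, the rule $h_w$ maximizes $\sign(\tau)w_y^\tau\eta_y^\tau$. It also maximizes $u_{yn}(\eta)+\log w_y$, where $u_{nn}=0$. These expressions are linear in $P_\tau(\eta)$ and $P_0(\eta)$ respectively, so power scores are complete by Lemma \ref{lem:weights}. In view of Lemma \ref{lem:chord}, only necessity remains.

Let $s$ be complete, and fix $j<k$ and a rational $c\in(-r,r)$. Take $w_j=1$ and $w_k=\exp(c)$, and let the other weights tend to zero. By Lemma \ref{lem:weights}, some sequence $h_{G_m,s}$ converges to the rule that predicts $j$ on $\{u_{jk}(\eta)>c\}$ and $k$ elsewhere. Let $\gamma_m$ be column $j$ minus column $k$ of $G_m$. Predicting $j$ forces $\gamma_m^\top s>0$, and predicting $k$ forces $\gamma_m^\top s\le0$. Along a subsequence, therefore,
\[
\I(\gamma_m^\top s(X)>0)\to\I(u_{jk}(\eta(X))>c)\quad\text{almost surely},
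\]
and $\gamma_m/\|\gamma_m\|_2$ converges to some $\bar\gamma_{jk}(c)$.

Represent the joint law of $(\eta(X),s(X))$ as that of $(\eta,T(\eta,\xi))$, with $T$ measurable and $\xi$ an independent uniform variable. By Fubini's theorem, for almost every $\xi$ the sets $\{u_{jk}>c\}$ are $T(\cdot,\xi)$-linear for all rational $c$, and hence for all $c$. So Lemma \ref{lem:reg} applies to $T(\cdot,\xi)$. By uniqueness in (i), $\gamma_{jk}(c)=\bar\gamma_{jk}(c)$ for rational $c$. The continuous curves $\gamma_e$ thus do not depend on $\xi$. They determine $T^*$ by (i) and (ii), so $T^*$ does not depend on $\xi$ either. Hence $s(X)$ is almost surely a positive multiple of $T^*(\eta(X))$, and Lemma \ref{lem:class} finishes the proof.
\end{proof}

\begin{cor}[\textbf{Complete Probability Estimates}]\label{cor:prob}
Let $n\ge3$, let $D$ satisfy Assumption A($\infty$), and let $s$ take values in $\Delta_n$. Then $s$ is complete if and only if $s=A\eta^\tau/\|A\eta^\tau\|_1$ almost surely, for some $\tau\ne0$ and some invertible nonnegative matrix $A$.
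\end{cor}
\begin{proof}
Write $s=\lambda AT(\eta)$ as in Theorem \ref{thm:main}. Each row of $A$ is nonnegative on the range of $T$. For $P_0$, the first coordinate is unbounded in both directions while the others stay fixed. For $E_{\tau,\kappa}$ with $p_1=p_3$, the same holds for the second coordinate after division by $q_1$. In both cases $A$ would have a zero column. So $T=P_\tau$ with $\tau\ne0$. Its range generates the open orthant, which gives $A\ge0$.
\end{proof}

\begin{rem}[\textbf{Why three classes are exceptional}]
For each triple of classes, the three curves $\gamma_e$ lie in a projective plane. With four classes, each curve lies in two different planes, so it is straight. With three classes there is only one plane, and the curves can bend. For example, the score $E=E_{1,1}$ represents the wall $p_2=tp_1$ through the identity
\[
E_2-tE_1+E_3/t=(p_2-tp_1)\big(1+p_3/(tp_2)\big),
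\]
whose coefficient vector $(-t,1,1/t)$ traces a conic.
\end{rem}

\section{Correctable Distortions for a Single Metric}\label{sec:single}
The population minimizer of a surrogate loss has the form $T(\eta(x))$, where $T$ does not depend on $D$. Call a measurable $T:\Delta_n^\circ\to\R^n$ \emph{$\psi$-admissible} if $\gap_D^\psi(T(\eta))=0$ for every $D$ that satisfies Assumption A($\infty$). Call a recall-based metric \emph{a mean} if $\phi$ is symmetric and concave and $\phi(t,\dots,t)=t$. All five recall-based metrics named above are means.

\begin{thm}[\textbf{Admissible Distortions}]\label{thm:single}
Let $n\ge3$.
\begin{enumerate}
\item[(a)] Let $\psi$ be a mean. Then $T$ is $\psi$-admissible if and only if it is equivalent to some $P_\tau$, or $n=3$ and it is equivalent to some $E_{\tau,\kappa}$ after permuting the classes. For $\Delta_n$-valued $T$, this says that $T(p)=Ap^\tau/\|Ap^\tau\|_1$ a.e., with $A$ and $\tau$ as in Corollary \ref{cor:prob}.
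\item[(b)] $T$ is admissible for the macro $F_1$-measure if and only if it is equivalent to $P_1(p)=p$.
\end{enumerate}
\end{thm}
\begin{proof}[Proof of (a)]
Sufficiency follows from Theorem \ref{thm:main}. For necessity, let $D^0$ have $\eta^0(X)$ uniform on $\Delta_n$. The rule $h^0=\argmax_y\eta^0_y$ maximizes the average recall, and its recalls are all equal. By symmetry and concavity, $\phi$ is at most the average recall, with equality at $h^0$. Lemma \ref{lem:weights}(a) now shows that any sequence of classifiers whose regret tends to zero converges to $h^0$.

Given $w>0$, keep the class-conditional laws of $D^0$ and change the priors to $\pi_y\propto1/w_y$. The new distribution satisfies Assumption A($\infty$), and no classifier's recalls change. Since $\eta_y\propto\eta_y^0/w_y$, the rule $h^0$ is now $h_w$. Admissibility thus makes $p\mapsto\argmax_yw_yp_y$ a limit in measure of plug-in rules based on $T$. As $w$ was arbitrary, $T(\eta^0)$ is complete for $D^0$. Apply Theorem \ref{thm:main} and Corollary \ref{cor:prob}.
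\end{proof}

Part (b) needs more care because the metric is not concave. Its proof perturbs finite distributions on which all the $F_y$ can be maximized at once.

\begin{cor}[\textbf{Symmetric Distortions and Surrogate Losses}]\label{cor:loss}
Let $n\ge3$ and let $\psi$ be a mean.
\begin{enumerate}
\item[(a)] A continuous $T:\Delta_n^\circ\to\Delta_n$ that commutes with permutations of the classes is $\psi$-admissible if and only if it is temperature scaling followed by label smoothing:
\[
T_y(p)=(1-\lambda)\frac{p_y^\tau}{\|p^\tau\|_1}+\frac\lambda n,\qquad \tau\ne0,\quad0\le\lambda\le\frac n{n-1},\quad\lambda\ne1.
\]
\item[(b)] Let $\ell:(0,1)\to\R$ be decreasing, strictly convex and differentiable, with $\ell'(0+)=-\infty$. Let $T(p)$ minimize $\sum_yp_y\ell(t_y)$ over $t\in\Delta_n$. Then $T$ is $\psi$-admissible if and only if $\ell'(t)=-ct^{-1/\tau}$ for some $c,\tau>0$.
\end{enumerate}
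For the macro $F_1$-measure, both statements hold with $\tau=1$.
\end{cor}

The losses in (b) are the logarithmic loss and the generalized cross-entropies $(1-t^a)/a$ with $a<1$, $a\neq0$ (cf.\ \cite{ZS}). The focal loss $-(1-t)^b\log t$ with $b\ge1$ meets the hypotheses but has $\ell'(1-)=0$, so it is not admissible. This holds even though its minimizer determines $\eta$ \cite{Focal}. Also, for every map in (a), $T_n$ tends to a constant on the open face $p_n=0$. Label smoothing with $0<\lambda<1$ followed by a power $\tau\notin\{0,1\}$ lacks this property. This accounts for the fourth row of Table \ref{tab}.

\section{An Efficient Algorithm for Complete Scores}\label{sec:alg}
Applied directly to a score $s$ and the AM metric, BayesCG returns the rule $\argmax_ys_y/\pi_y$ with empirical priors. For $s\propto\eta^2$ and unequal priors, this rule is not consistent under Assumption A($\infty$). Algorithm \ref{alg} repairs the score first. It does not need to know $A$, $\tau$, or the family to which $s$ belongs.

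Normalize $\|s\|_2=1$. For $N\in\mathbb N$, define the hat functions $b_i(t)=\max\{0,1-|Nt-i|\}$ for $0\le i\le N$. Given vectors $W=(w_0,\dots,w_N)$ in $\R^n$, let $\hat\rho_W(x)$ be the least $t\in[0,1]$ with $\sum_ib_i(t)w_i^\top s(x)\le0$, or $1$ if there is none.

\begin{algorithm}[h]
\caption{One-pass Recovery of Class Probabilities from a Complete Score}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} score $s$, sample $(x_1,y_1),\dots,(x_m,y_m)$
\STATE Set $N=\lceil m^{1/3}\rceil$ and draw $M$ uniformly from $\{0,\dots,m-1\}$
\FOR{each pair $j<k$}
\STATE Set $w_0=\dots=w_N=0$
\FOR{$a=1$ to $M$}
\STATE $t=\hat\rho_W(x_a)$; \quad $R=(1-t)\,\I(y_a=j)-t\,\I(y_a=k)$
\STATE $w_i\leftarrow w_i+b_i(t)\,R\,s(x_a)$ for all $i$
\ENDFOR
\STATE Set $\hat\rho_{jk}=\hat\rho_W$
\ENDFOR
\STATE \textbf{Output:} $\hat\eta(x)$, a minimizer over $p\in\Delta_n$ of $\max_{j<k}|p_j-\hat\rho_{jk}(x)(p_j+p_k)|$
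\end{algorithmic}
\end{algorithm}

Training takes $O(n^3m^{4/3})$ arithmetic operations, and each prediction solves one linear program.

\begin{thm}[\textbf{Consistency and Rate for Algorithm \ref{alg}}]\label{thm:alg}
Let expectations be over the sample, $M$ and a fresh instance $X$.
\begin{enumerate}
\item[(a)] If $D$ satisfies Assumption A($r$) and $s$ is complete, then $\E\|\hat\eta(X)-\eta(X)\|_1\to0$.
\item[(b)] Let $D$ be arbitrary, and let $s$ be a positive multiple of $A\eta^\tau$, where $\tau>0$ and $A$ has spectral condition number $\cond(A)<\infty$. Then, for a constant $C_\tau$ depending only on $\tau$,
\[
\E\|\hat\eta(X)-\eta(X)\|_1\le C_\tau\,n^3\big(\cond(A)\sqrt n\,m^{-1/3}\big)^{1/(2+\max\{\tau,1\})}.
\]
\end{enumerate}
\end{thm}

\begin{rem}[\textbf{Consequence for BayesCG}]
For a concave, $L$-Lipschitz and smooth metric, \cite[Theorem 10]{RNA} bounds the regret of BayesCG by $4L\,\E_X\|\hat\eta-\eta\|_1$ plus sampling and optimization terms that do not involve $\hat\eta$. With Algorithm \ref{alg} as its probability estimator, BayesCG is therefore consistent for every complete score. In case (b), with $\tau$ fixed, the sample size is polynomial in $n$, $\cond(A)$, the Lipschitz and smoothness constants, and the inverse accuracy and confidence parameters.
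\end{rem}

\section{Conclusion}
With three or more classes, a gain matrix corrects far fewer errors than a binary threshold does. For probability vectors on the full simplex, it corrects a temperature and an invertible linear map when the metric is a mean of recalls, and only the linear map for the macro F-measure. Our classification is exact and concerns scores with $n$ coordinates. It does not give quantitative lower bounds on the gap, and it does not cover scores with more than $n$ coordinates.

\begin{thebibliography}{99}\small
\bibitem{RNA} H. G. Ramaswamy, H. Narasimhan, S. Agarwal. Consistent classification algorithms for multi-class non-decomposable performance metrics. arXiv:1501.00287, 2015.
\bibitem{JMLR} H. Narasimhan, H. G. Ramaswamy, S. K. Tavker, D. Khurana, P. Netrapalli, S. Agarwal. Consistent multiclass algorithms for complex metrics and constraints. \emph{JMLR}, 2024.
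\bibitem{NA} H. Narasimhan, S. Agarwal. On the relationship between binary classification, bipartite ranking, and binary class probability estimation. \emph{NIPS}, 2013.
\bibitem{Saerens} M. Saerens, P. Latinne, C. Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities: a simple procedure. \emph{Neural Computation}, 2002.
\bibitem{Menon} A. K. Menon et al. Long-tail learning via logit adjustment. \emph{ICLR}, 2021.
\bibitem{Patrini} G. Patrini et al. Making deep neural networks robust to label noise: a loss correction approach. \emph{CVPR}, 2017.
\bibitem{ZA} M. Zhang, S. Agarwal. Multiclass learning from noisy labels for non-decomposable performance measures. \emph{AISTATS}, 2024.
\bibitem{Focal} N. Charoenphakdee, J. Vongkulbhisal, N. Chairatanakul, M. Sugiyama. On focal loss for class-posterior probability estimation: a theoretical perspective. \emph{CVPR}, 2021.
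\bibitem{Guo} C. Guo, G. Pleiss, Y. Sun, K. Q. Weinberger. On calibration of modern neural networks. \emph{ICML}, 2017.
\bibitem{ML} P.-A. Mattei, B. Loureiro. The well-tempered classifier: some elementary properties of temperature scaling. arXiv:2602.14862, 2026.
\bibitem{Kirscher} T. Kirscher et al. Rethinking post-hoc calibration in semantic segmentation. arXiv:2607.01902, 2026.
\bibitem{BB} W. Blaschke, G. Bol. \emph{Geometrie der Gewebe}. Springer, 1938.
\bibitem{GS} H. Graf, R. Sauer. \"Uber dreifache Geradensysteme in der Ebene, welche Dreiecksnetze bilden. \emph{Sitzungsber. Bayer. Akad. Wiss.}, 1924.
\bibitem{GT} B. Green, T. Tao. On sets defining few ordinary lines. \emph{Discrete Comput. Geom.}, 2013.
\bibitem{Aczel} J. Acz\'el. \emph{Lectures on Functional Equations and Their Applications}. Academic Press, 1966.
\bibitem{VTS} V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
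\bibitem{WLW} T.-F. Wu, C.-J. Lin, R. C. Weng. Probability estimates for multi-class classification by pairwise coupling. \emph{JMLR}, 2004.
\bibitem{GH} I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, J. Sorrell. Multicalibration as boosting for regression. \emph{ICML}, 2023.
\bibitem{ZS} Z. Zhang, M. Sabuncu. Generalized cross entropy loss for training deep neural networks with noisy labels. \emph{NeurIPS}, 2018.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:limit}}
For any fixed score, the empirical confusion matrices converge to the true ones uniformly over the plug-in class, at a rate that does not depend on the score \cite[Lemma 6]{RNA}. By uniform continuity of $\psi$, the regret differs from $\gap_D^\psi(\hat s)$ by a quantity that tends to zero in probability. In the second case of the proposition, for every $G$ and $\delta>0$,
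\[
\P_X(h_{G,\hat s}\ne h_{G,s})\le\P_X(\|\hat s-s\|_2>\delta)+\tbinom n2\sup_{\|\gamma\|_2=1}\P_X(|\gamma^\top s|\le\delta).
\]
The supremum tends to zero with $\delta$, by compactness of the sphere and the hypothesis on $s$. Hence $\gap_D^\psi(\hat s)\to\gap_D^\psi(s)$ in probability. \qed

\subsection{Proof of Lemma \ref{lem:weights}}
(a) The linear regret of $h_m$ is at least the expectation of its conditional probability of disagreeing with $h_{G,\eta}$, multiplied by the difference between the two largest values of $g_y^\top\eta(X)$. That difference is almost surely positive.

(b) For nonzero $w\ge0$, the maximizer of $w_y\eta_y(X)$ is almost surely unique. Necessity follows from (a), applied to the metric with $\phi(R)=\sum_yw_y\pi_yR_y$. Conversely, the closure of the set of recall vectors is compact and convex, so $\phi$ attains its maximum there at a Pareto optimal point $R^*$. By separation, $R^*$ maximizes $\sum_yw_y\pi_yR_y$ for some nonzero $w\ge0$. By (a), $R^*$ is the recall vector of $h_w$. Finally, $h_w$ is a limit of class-weighted rules with positive weights. \qed

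\subsection{Proof of Lemma \ref{lem:reg}}
We use repeatedly that the functions $u_e$, with $e$ in a spanning tree, are coordinates on $\Omega_r$.

\medskip\noindent\emph{Step 1: $\gamma^\top T\ne0$ a.e., for every $\gamma\ne0$.}
Suppose $\gamma^\top T=0$ on a set $B$ of positive measure. Let $p$ be a density point of $B$, and choose $c_0\in(-r,u_{1n}(p))$. The coordinates $u_{jn}-u_{jn}(p)$, $j<n$, define $2^{n-1}$ open orthants, indexed by sign vectors $\sigma$. Each orthant meets $B\cap\{u_{1n}>c_0\}$ in positive measure. Approximate the sets $\{u_{1n}>c_0\}$ and $\{u_{jn}>u_{jn}(p)\}$ closely enough in measure. This gives vectors $v_0,\dots,v_{n-1}$ and points $p^\sigma\in B$ with
\[
v_0^\top T(p^\sigma)>0,\qquad v_j^\top T(p^\sigma)>0\iff\sigma_j=+\quad(1\le j<n).
\]
All the $T(p^\sigma)$ lie in a space of dimension $n-1$. So there is $\lambda\ne0$ with $\sum_{j=0}^{n-1}\lambda_jv_j^\top T(p^\sigma)=0$ for every $\sigma$. After a sign change, $\lambda_0\ge0$ and some coefficient is positive. Take $\sigma_j=+$ exactly when $\lambda_j>0$. Then all terms of the sum are nonnegative and one is positive, a contradiction.

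In particular $T\ne0$ a.e., and we normalize $\|T\|_2=1$.

\medskip\noindent\emph{Step 2: separators.}
A \emph{separator} of the wall $(e,c)$ is a unit vector $\gamma$ with $(u_e-c)\gamma^\top T\ge0$ a.e. For $e=jk$ with $j<k$, one is obtained as a subsequential limit of the normalized approximating vectors. Its negative is a separator of $(kj,-c)$. If $c_m\to c$, any limit of separators of $(e,c_m)$ is a separator of $(e,c)$.

Fix $p$ and a spanning tree, and let $\gamma_e$ be separators of the tree's walls through $p$. Let $\gamma_0\ne0$ be such that $\gamma_0^\top T\ge0$ a.e.\ near $p$, or $\gamma_0^\top T\le0$ a.e.\ near $p$. We claim that
\begin{equation}\label{eq:basis}
\gamma_0\text{ and the }n-1\text{ vectors }\gamma_e\text{ form a basis of }\R^n.
\end{equation}
Suppose $\lambda_0\gamma_0+\sum_e\lambda_e\gamma_e=0$. After a sign change, $\lambda_0\gamma_0^\top T\ge0$ a.e.\ near $p$. There is a nonempty open set near $p$ on which $\lambda_e(u_e-u_e(p))\ge0$ for all tree edges $e$. On this set the terms $\lambda_0\gamma_0^\top T$ and $\lambda_e\gamma_e^\top T$ are a.e.\ nonnegative and sum to zero. By Step 1, all the coefficients vanish. Note that a separator of any wall missing $p$ can serve as $\gamma_0$.

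\medskip\noindent\emph{Step 3: regular points.}
Call $p$ \emph{regular} if $T$ has an approximate limit $T^*(p)$ at $p$. Almost every $p$ is regular with $T^*(p)=T(p)$. At a regular point, (\ref{eq:sign}) holds for every separator. Indeed, if $p$ is on the wall, both sides have positive density at $p$, so the inner product is zero. If $p$ is off the wall, the weak inequality is clear, and (\ref{eq:basis}) makes it strict.

Let $p$ be regular, let $\mathcal F$ be a forest, and let $\Lambda$ be the intersection of the walls of $\mathcal F$ through $p$. Suppose regular points are dense in $\Lambda$. We claim that, for any choice of separators $\gamma_e$ of the walls through $p$,
\begin{equation}\label{eq:span}
\gamma^\top T^*=0\text{ at the regular points of }\Lambda\quad\Longrightarrow\quad\gamma\in\operatorname{span}\{\gamma_e:e\in\mathcal F\}.
\end{equation}
Extend $\mathcal F$ to a spanning tree. Its separators form a basis of $T^*(p)^\perp$, so $\gamma=\sum_e\lambda_e\gamma_e$. Choose a regular $p'\in\Lambda$ with $\lambda_e(u_e(p')-u_e(p))>0$ for all $e\notin\mathcal F$ such that $\lambda_e\ne0$. By (\ref{eq:sign}), $\gamma^\top T^*(p')>0$ unless there is no such $e$. This proves (\ref{eq:span}).

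Call a wall \emph{good} if regular points are dense in it. By (\ref{eq:span}) with a single edge, a good wall has a unique separator. By Fubini's theorem, $(e,c)$ is good for almost every $c$.

\medskip\noindent\emph{Step 4: all walls are good.}
Suppose the walls through $p$ of some spanning tree are all good. Let regular points $p_m$ tend to $p$, and let $t$ be a subsequential limit of $T^*(p_m)$. By compactness and uniqueness, the tree's separators through $p_m$ converge to its separators through $p$. So $t$ is orthogonal to the latter, which determines $t$ up to sign. Take a separator $\gamma_0$ of a wall missing $p$. Then $\gamma_0^\top t\ne0$ by (\ref{eq:basis}), and its sign is given by the side of that wall on which $p$ lies. Hence $t$ is unique. It follows that $p$ is regular, and that $T^*(p_m)\to T^*(p)$.

Now take any wall $(jk,c)$ and a third class $l$. This is where we use $n\ge3$. On this wall, each $u_{il}$ with $i\ne l$ is a nonconstant affine function of the logarithmic coordinates. So at almost every point of the wall, all walls of the star centred at $l$ are good, and the point is regular. Thus every wall is good, every point is regular, and $T^*$ is continuous. Separators are unique, and hence continuous in $c$. This proves (i), and (ii) follows from (\ref{eq:basis}).

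For (iii), choose $p\in\Omega_r$ with $u_{jk}(p)=a$ and $u_{kl}(p)=b$, for example with all remaining coordinates equal to $p_j$. Apply (\ref{eq:span}) to $\mathcal F=\{jk,kl\}$ and $\gamma=\gamma_{jl}(a+b)$. \qed

\subsection{Proof of Lemma \ref{lem:class}}
Let $z_e(c)$ be the projective point represented by $\gamma_e(c)$. By (\ref{eq:sign}), distinct walls give distinct points, and distinct $p$ give distinct hyperplanes $T^*(p)^\perp$. For $\delta>0$, the \emph{$\delta$-grid} of a triple $j,k,l$ consists of the points
\[
\alpha_i=z_{jk}(i\delta),\qquad\beta_i=z_{kl}(i\delta),\qquad\zeta_i=z_{jl}(-i\delta),\qquad|i|\delta<r.
\]
By (iii), $\alpha_i,\beta_{i'},\zeta_{i''}$ are collinear whenever $i+i'+i''=0$. Fix $\delta_0<r/2$. The grids with $\delta=2^{-m}\delta_0$ are nested, and their union is dense in the three curves.

\medskip\noindent\emph{Step 1: the three curves of a triple span a subspace $L_{jkl}$ of dimension $3$.}
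By (\ref{eq:basis}), the points $\alpha_0,\beta_0,\alpha_1$ span a projective plane. A plane containing two points of a collinear triple contains the third. So this plane contains, in turn, $\zeta_0,\zeta_{-1},\beta_1,\beta_{-1},\zeta_1,\alpha_{-1}$. Suppose it contains all points with indices in $[-m,m]$. From $\alpha_{\mp m}$ and $\beta_{\mp1}$ it then contains $\zeta_{\pm(m+1)}$. From these, $\beta_0$ and $\alpha_0$, it contains $\alpha_{\pm(m+1)}$ and $\beta_{\pm(m+1)}$. So each grid spans a plane. The nested grids span the same plane, and continuity completes the step.

Let $L_{jk}$ be the span of the curve $\gamma_{jk}$. If $n\ge4$, take two further classes $l,l'$. By (\ref{eq:basis}), the vectors $\gamma_{jk}(0),\gamma_{kl}(0),\gamma_{kl'}(0),\gamma_{jk}(\delta_0)$ are independent, so $L_{jkl}\ne L_{jkl'}$. Both spaces contain $L_{jk}$. Hence $\dim L_{jk}=2$.

\medskip\noindent\emph{Step 2: if $\dim L_{jn}=2$ for all $j<n$, then $T^*$ is equivalent to a power score.}
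By (\ref{eq:basis}), any $d$ of the spaces $L_{jn}$ span at least $d+1$ dimensions. Any two of them lie in a space $L_{jkn}$, and so meet in a one-dimensional subspace. If a third met these two in different subspaces, it would lie in their sum, which is impossible. So all the $L_{jn}$ contain a common vector $v_n\ne0$. Write $L_{jn}=\operatorname{span}\{v_j,v_n\}$. Then $v_1,\dots,v_n$ is a basis of $\R^n$.

The space $L_{jn}\cap T^*(p)^\perp$ is spanned by $\gamma_{jn}(u_{jn}(p))$. If $v_n^\top T^*(p)=0$, these vectors would be parallel for $j=1,2$, a contradiction. By connectedness we may assume $v_n^\top T^*>0$ everywhere. Then $\gamma_{jn}(c)$ is parallel to $v_j-f_j(c)v_n$, for a continuous injective function $f_j$, and
\[
T^*\simeq\big(f_1(u_{1n}),\dots,f_{n-1}(u_{n-1,n}),1\big).
\]
For distinct $j,k<n$, part (iii) expresses $\gamma_{jk}(c)$ as a combination of $\gamma_{jn}(t+c)$ and $\gamma_{kn}(t)$. Both coefficients are nonzero, since the three points are distinct. So $\gamma_{jk}(c)$ is parallel to $v_j-a(c)v_k-b(c)v_n$, with $a,b$ continuous and $a$ nowhere zero, and
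\begin{equation}\label{eq:fe}
f_j(t+c)=a(c)f_k(t)+b(c)\qquad(|t|,|c|,|t+c|<r).
\end{equation}
Setting $c=0$ shows that the $f_j$ are affine images of one another. After a change of basis they all equal one function $f$. Integrating (\ref{eq:fe}) against a nonnegative smooth bump in $c$, supported near $0$, shows that $f$ is smooth. Then $f'(t+c)=a(c)f'(t)$. Since $f$ is not constant, $f'(0)\ne0$, and $a=f'/f'(0)$ is smooth. Differentiating at $c=0$ gives $f''=\tau f'$ with $\tau=a'(0)$. Thus $f$ is an affine image of $\exp(\tau t)$, or of $t$ if $\tau=0$. Hence $T^*\simeq P_\tau$. This settles $n\ge4$.

\medskip\noindent\emph{Step 3: for $n=3$, the three curves lie on a cubic.}
We use Chasles's theorem \cite[Proposition 4.1]{GT}: if two triples of lines meet in nine distinct points, then a cubic through eight of them contains the ninth. Call $(i,i',i'')$ a \emph{centre} if its entries sum to zero, and consider the nine points
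\[
\alpha_{i+\epsilon},\quad\beta_{i'+\epsilon},\quad\zeta_{i''+\epsilon},\qquad\epsilon\in\{-1,0,1\}.
\]
Adding the cyclic shifts of $(-1,0,1)$ to the centre gives three lines that cover these points. The cyclic shifts of $(1,0,-1)$ give three more. The six lines are $T^*(p)^\perp$ for six different $p$, so they are distinct, and Chasles's theorem applies.

Choose a nonzero real cubic form that vanishes at $\alpha_2$ and at eight of the points with centre $(0,0,0)$. It then vanishes at the ninth. The centres
\[
(1,-1,0),\quad(1,0,-1),\quad(0,1,-1),\quad(0,-1,1),\quad(-1,1,0)
\]
add, in turn, $\beta_{-2},\zeta_{-2},\beta_2,\zeta_2,\alpha_{-2}$. Suppose all indices in $[-m,m]$ are covered, where $m\ge2$. The centres $\pm(m,1-m,-1)$ and their cyclic shifts then add the indices $\pm(m+1)$. So the form vanishes on the whole grid. The spaces of cubic forms vanishing on the nested grids are nonzero, finite-dimensional and decreasing. They have a common nonzero element $Q$, which vanishes on the three curves by continuity.

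\medskip\noindent\emph{Step 4: the parametrization.}
Infinitely many of the lines $T^*(p)^\perp$ pass through each point of the three curves, and at most three lines are components of $Q$. Any other such line meets $Q$ in three distinct points, one on each curve. So all points of the curves are nonsingular points of $Q$. By connectedness, each curve lies on a single real irreducible factor, and a factor of degree $d$ carries exactly $d$ curves. These factors have nonsingular real points, so they are irreducible over $\mathbb C$.

If $Q$ is a product of three linear forms, Step 2 applies. Otherwise, after permuting the classes and changing coordinates, $Q$ has one of the two types in Section \ref{sec:char}, the curves $z_{12},z_{23}$ lie in $\Gamma$, and
\[
z_{13}(a+b)=\iota\big(z_{12}(a)+z_{23}(b)\big).
\]
Since $\iota$ is injective, $z_{12}(a)+z_{23}(b)$ depends only on $a+b$. Hence $\omega(c)=z_{12}(c)-z_{12}(0)$ also equals $z_{23}(c)-z_{23}(0)$, and $\omega(a+b)=\omega(a)+\omega(b)$ whenever $|a|,|b|,|a+b|<r$. Being continuous, $\omega$ is the restriction of a one-parameter subgroup. The three arcs are injective and disjoint because distinct walls give distinct points. Finally, $T^*(p)$ is orthogonal to $\gamma_{12}(u_{12}(p))$ and $\gamma_{23}(u_{23}(p))$. It is therefore a multiple of their cross product, and the factor has constant sign by continuity. \qed

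\subsection{Proof of Lemma \ref{lem:chord}}
\emph{Completeness.} Since $u_{13}=u_{12}+u_{23}$, the line $T(p)^\perp$ passes through the three distinct points $z_e(u_e(p))$. It is not a component of $Q$, so it meets $Q$ only at these points, and transversally. The arcs are disjoint injective immersions. Hence $c\mapsto\hat z_e(c)^\top T(p)$ vanishes only at $c=u_e(p)$, and changes sign there. The sets $\{(p,c):u_e(p)>c\}$ and $\{(p,c):u_e(p)<c\}$ are connected. So (\ref{eq:sign}) holds for $T$, with $\gamma_e=\hat z_e$ or $\gamma_e=-\hat z_e$.

Take $p^0\in\Omega_r$, and let $\gamma_{12},\gamma_{23},\gamma_{13}$ be the vectors of the walls through $p^0$. They lie in $T(p^0)^\perp$, so $\gamma_{13}=\lambda\gamma_{12}+\mu\gamma_{23}$. Evaluating at other points of the first two walls shows that $\lambda,\mu>0$. Put $g_1=\lambda\gamma_{12}$, $g_2=0$ and $g_3=-\mu\gamma_{23}$. For all $j<k$, the vector $g_j-g_k$ is a positive multiple of $\gamma_{jk}$. Thus $h_{G,T(\eta)}=h_w$ for $w_y=1/p^0_y$.

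For $r=\infty$ this covers all $w>0$. For $r<\infty$, raising each weight to at least $\exp(-r)\max_yw_y$ does not change $h_w$ on $\Omega_r$, and the resulting weights are limits of those already covered. Lemma \ref{lem:weights} gives completeness.

\medskip\noindent\emph{Part (c).} For a power score, each curve $z_e$ lies in a line. For a chord score, $z_{12}$ is an arc of an irreducible curve of degree at least two. These curves are unique, so the scores are not equivalent. If $r<\infty$, choose $\theta_1,\theta_2$ so that $\theta_1$, $\theta_2$ and $\iota(\theta_1+\theta_2)$ are distinct. Any sufficiently slow $\omega$ then gives injective disjoint arcs.

If $r=\infty$, each arc lying in $\Gamma$ is a whole connected component of $\Gamma$. An irreducible cubic would need three components, but it has at most two. A conic needs two, so it is the hyperbola, with homogeneous coordinates $(t^2,t,1)$. The first two arcs are then $t=aq_1/q_2$ and $t'=-bq_2/q_3$, where $q=p^\tau$, $\tau\ne0$ and $ab>0$. Every such choice gives injective disjoint arcs. Now
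\[
(t^2,t,1)\times(t'^2,t',1)=(t-t')\,(1,-t-t',tt')=\frac{t-t'}{q_3}\,\big(q_3,\ bq_2-aq_1q_3/q_2,\ -abq_1\big).
\]
The factor $t-t'$ has constant sign, so this score is equivalent to $E_{\tau,a/b}$. \qed

\subsection{Proof of Theorem \ref{thm:single}(b)}
Let $D$ satisfy Assumption A($\infty$), and let $C^*$ maximize macro $F_1$ over the closure of the feasible confusion matrices. By first-order optimality, $C^*$ maximizes the linear metric in which predicting $y$ at posterior $p$ gains
\begin{equation}\label{eq:gain}
\frac{2p_y-F_y}{\pi_y+\tilde\pi_y},
\end{equation}
with $F_y$ and $\tilde\pi_y$ evaluated at $C^*$. These $n$ affine functions on $\Delta_n$ are distinct, so ties have probability zero. By Lemma \ref{lem:weights}(a), classifiers whose confusion matrices tend to $C^*$ converge to the rule that maximizes (\ref{eq:gain}). That rule is therefore optimal. It belongs to $\cH_\eta$, which proves sufficiency.

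Now let $T$ be admissible. Let $\mathcal L$ be the closure in measure of the plug-in rules based on $T$, regarded as maps on $\Delta_n^\circ$. Take a sequence of plug-in rules with vanishing regret, and pass to a subsequence whose confusion matrices converge. The first paragraph shows that, for each such $D$, the class $\mathcal L$ contains the rule (\ref{eq:gain}) of some optimal $C^*$.

\medskip\noindent\emph{A finite distribution.} Fix $j<k$, a third class $l$, numbers $\theta_j,\theta_k\in(0,1)$ and $t>0$, and a small $\delta>0$. Define $D^0$ on points $x_1,\dots,x_n$ as follows. Let $\pi_j=t\delta/(1+\theta_j)$ and $\pi_k=\delta/(1+\theta_k)$, and split the remaining prior equally among the other classes. Each class $i\in\{j,k\}$ puts a fraction $\theta_i$ of its mass on $x_i$ and the rest on $x_l$. Every other class $i$ sits on $x_i$.

Let $F_i^0$ be the scores of the classifier $x_i\mapsto i$. Then $F_i^0=2\theta_i/(1+\theta_i)$ for $i\in\{j,k\}$, and the corresponding denominators in (\ref{eq:gain}) are $t\delta$ and $\delta$. For any classifier $h$,
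\[
F_i(h)-F_i^0=\frac{\E[h_i(X)(2\eta_i(X)-F_i^0)]-F_i^0\pi_i}{\pi_i+\tilde\pi_i(h)}.
\]
For small $\delta$, the function $2\eta_i-F_i^0$ is positive at $x_i$ and negative at all other points. So the numerator is maximized only by $h_i=\I(\cdot=x_i)$, where it is zero. Hence $x_i\mapsto i$ is the unique optimal classifier.

Approximate the law of $\eta(X)$ under $D^0$ weakly by laws with positive densities on $\Delta_n^\circ$. The support functions $G\mapsto\E\max_yg_y^\top\eta(X)$ of the feasible sets converge, so the closures of these sets converge in Hausdorff distance. Their optimal confusion matrices thus converge to the unique optimum for $D^0$. Consequently, the rule (\ref{eq:gain}) of $D^0$ belongs to $\mathcal L$.

\medskip\noindent\emph{The limiting rules.} Let $\theta_k\to0$, with $\delta\to0$ fast enough. At each fixed $p$, the gain of class $k$ tends to $+\infty$, while the gains of classes outside $\{j,k\}$ stay bounded. So $\mathcal L$ contains the rule that predicts $j$ on $\{p_j-\beta>tp_k\}$ and $k$ elsewhere. Here $\beta=\theta_j/(1+\theta_j)\in(0,\frac12)$ and $t>0$ are arbitrary. As in the proof of Theorem \ref{thm:main}, this set is $T$-linear.

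Letting $\beta\to0$ gives the hypothesis of Lemma \ref{lem:reg}. By Lemmas \ref{lem:class} and \ref{lem:chord}, we may take $T$ to be $P_\tau$ or a permuted $E_{\tau,\kappa}$. Letting $t\to0$ instead shows that $\{p_j>\frac14\}$ is $T$-linear for each $j<n$. By compactness and continuity, some $\gamma\ne0$ then satisfies $\gamma^\top T=0$ on $\{p_j=\frac14\}$.

Suppose $T=P_\tau$ with $\tau\notin\{0,1\}$. Differentiating along this slice gives $\gamma_ip_i^{\tau-1}=\gamma_{i'}p_{i'}^{\tau-1}$ for all distinct $i,i'\ne j$. This forces $\gamma_i=0$ for $i\ne j$, and then $\gamma=0$. For $\tau=0$, write $\gamma^\top P_0=c_0+\sum_ic_i\log p_i$ with $\sum_ic_i=0$. The same differentiation gives $\gamma=0$.

Suppose instead that $T=E_{\tau,\kappa}$ after a permutation. One of the two classes in the symmetric roles $1$ and $3$ has original index less than $3$. So we may take the slice to be $p_1=\frac14$ in the notation of $E_{\tau,\kappa}$. As $p_2\to0$, the second coordinate is unbounded and the other two are bounded, so $\gamma_2=0$. Since $q_3$ varies while $q_1$ is constant, again $\gamma=0$. Only $P_1$ remains. \qed

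\subsection{Proof of Corollary \ref{cor:loss}}
(a) Write $T(p)=Ap^\tau/\|Ap^\tau\|_1$, and let $\Pi$ be a permutation matrix. Equivariance makes every positive vector an eigenvector of $A^{-1}\Pi^{-1}A\Pi$, so $\Pi^{-1}A\Pi$ is a multiple of $A$. Comparing the sums of the entries shows that the two are equal. So $A$ has constant diagonal entries and constant off-diagonal entries. Normalizing its column sums gives the stated form. The restrictions on $\lambda$ express that $A$ is nonnegative and invertible.

(b) The minimizer $t=T(p)$ is interior, and is characterized by $p_y\propto1/|\ell'(t_y)|$. So $T$ is a continuous equivariant bijection of $\Delta_n^\circ$. For $n\ge3$, a map in (a) is onto only if $\lambda=0$. Thus admissibility means that $|\ell'(t_y)|\,t_y^{1/\tau}$ does not depend on $y$, for every $t\in\Delta_n^\circ$. Any two positive numbers with sum less than $1$ occur as coordinates of such a $t$. So this function is constant on $(0,1)$, and convexity gives $\tau>0$. For macro $F_1$, repeat both arguments with $\tau=1$. \qed

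\subsection{Proof of Theorem \ref{thm:alg}}
Fix $j<k$. Put $\rho=\eta_j/(\eta_j+\eta_k)$, defined arbitrarily if the denominator is zero. Write $\hat\rho=\hat\rho_{jk}$ and $\err_{jk}=(\eta_j+\eta_k)|\rho-\hat\rho|$.

\medskip\noindent\emph{Comparison vectors.} We need vectors $v(t)$, $t\in[0,1]$, of norm at most $1$, with $(\rho-t)\,v(t)^\top s\ge0$ almost surely.

In case (a), $s=T^*(\eta)$ by the proof of Theorem \ref{thm:main}. Let $v(t)=\gamma_{jk}(\log\frac t{1-t})$ when the argument lies in $(-r,r)$. Beyond either end of this range, use a limit point of $\gamma_{jk}$ at that end. For each $\epsilon>0$, compactness and Lemma \ref{lem:reg}(ii) give
\[
\mu_\epsilon(X):=\inf\{|v(t)^\top s(X)|:\ |t-\rho(X)|\ge\epsilon/2\}>0\quad\text{almost surely}.
\]

In case (b), let $\mathbf e_j$ denote the coordinate vectors and put
\[
v(t)=\frac{A^{-\top}\big((1-t)^\tau\mathbf e_j-t^\tau\mathbf e_k\big)}{\sqrt2\,\|A^{-1}\|}.
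\]
Set $\bar\tau=\max\{\tau,1\}$. We have $|a^\tau-b^\tau|\ge\min\{\tau,1\}|a-b|^{\bar\tau}$ for $a,b\in[0,1]$, and $\|\eta^\tau\|_2\le\sqrt n$. Hence
\begin{equation}\label{eq:margin}
|v(t)^\top s|\ge\frac{\min\{\tau,1\}}{\sqrt{2n}\,\cond(A)}\big((\eta_j+\eta_k)|\rho-t|\big)^{\bar\tau}.
\end{equation}

\medskip\noindent\emph{The potential argument.} In each round, the choice of $t$ ensures that $R\sum_ib_i(t)w_i^\top s\le0$. Indeed, the sum is zero, or $t=0$ and the sum is negative while $R\ge0$, or $t=1$ and the sum is positive while $R\le0$. So $\sum_i\|w_i\|_2^2$ grows by at most $1$ per round. If the loop were run for all $m$ rounds, Cauchy--Schwarz would give $\sum_iv(i/N)^\top w_i\le\sqrt{(N+1)m}$.

Given the past and the current instance, $R$ has mean $(\eta_j+\eta_k)(\rho-t)$. Taking expectations and averaging over the rounds gives
\[
\E Z\le\sqrt{(N+1)/m},\qquad\text{where}\quad Z=(\eta_j+\eta_k)(\rho-\hat\rho)\sum_ib_i(\hat\rho)\,v(i/N)^\top s.
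\]
Only nodes $i/N$ at distance less than $1/N$ from $\hat\rho$ contribute. So $Z\ge0$ when $|\rho-\hat\rho|\ge1/N$, and $Z\ge-1/N$ always. Therefore $\E\max\{Z,0\}\le3m^{-1/3}$. If $|\rho-\hat\rho|\ge2/N$, every contributing node is at distance at least $|\rho-\hat\rho|/2$ from $\rho$.

In case (a), for $\epsilon\ge2/N$ we obtain
\[
\E\big[(\eta_j+\eta_k)\,\mu_\epsilon\,\I(|\rho-\hat\rho|>\epsilon)\big]\le3m^{-1/3}/\epsilon.
\]
The weight $(\eta_j+\eta_k)\mu_\epsilon$ is almost surely positive and does not depend on the sample. So $\hat\rho\to\rho$ in probability, and $\E\err_{jk}\to0$.

In case (b), put $K=\cond(A)\sqrt n\,m^{-1/3}$. For $\epsilon\ge2/N$, (\ref{eq:margin}) and Markov's inequality give $\P(\err_{jk}>\epsilon)\le C'_\tau K\epsilon^{-1-\bar\tau}$. The choice $\epsilon=2K^{1/(2+\bar\tau)}$ is at least $2/N$, and yields $\E\err_{jk}\le C''_\tau K^{1/(2+\bar\tau)}$.

\medskip\noindent\emph{Coupling the pairs.} Fix $x$ and put $d=\max_{j<k}\err_{jk}$. The vector $\eta$ has objective value $d$ in the final linear program, so $\hat\eta$ has value at most $d$. For $j<k$,
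\[
\hat\eta_j\eta_k-\eta_j\hat\eta_k=(\eta_j+\eta_k)\big[\hat\eta_j-\hat\rho_{jk}(\hat\eta_j+\hat\eta_k)\big]-(\hat\eta_j+\hat\eta_k)\big[\eta_j-\hat\rho_{jk}(\eta_j+\eta_k)\big].
\]
This is at most $d(\eta_j+\eta_k+\hat\eta_j+\hat\eta_k)$ in absolute value. Since $\hat\eta_j-\eta_j=\sum_k(\hat\eta_j\eta_k-\eta_j\hat\eta_k)$, we get $\|\hat\eta-\eta\|_1\le4nd$. Hence $\E\|\hat\eta-\eta\|_1\le2n^3\max_{j<k}\E\err_{jk}$, which proves both parts. \qed

\end{document}
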